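# Minimax estimation of marginal excess moments over a portfolio

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional marginal excess moment $\theta_{\beta,p}(x)$ describes what a reinsurer pays on a policy with covariate value $x\in[0,1]^d$ when a related risk is extreme. The price of a treaty depends on the portfolio value $\Theta_{\beta,p}=\mathbb E\,\theta_{\beta,p}(X)$. We determine, up to logarithmic factors, the minimax relative error for estimating $\Theta_{\beta,p}$ at polynomially small levels $p\le 1/n$. The model has conditional Pareto-type margins with $\beta\gamma_1<1/2$, asymptotic dependence, and second order remainders of size governed by an exponent $\rho$. The tail parameters and the covariate density are Hölder continuous with exponent $\eta\le1$, and $\eta$ and $\rho$ are known. The minimax error is $n^{-r}$, where
$$
r=\min\left\{\frac{1}{2+1/\rho},\ \frac{2}{2+1/\rho+d/(2\eta)},\ \frac{1+\beta}{2+1/\rho+d/\eta}\right\}.
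$$
Thus the exponent is the same as without covariates if and only if $d/\eta\le\min(\beta,2)(2+1/\rho)$. When this inequality is strict, our estimator is asymptotically normal with the extrapolation rate and the bias condition of the problem without covariates.

## 1 Introduction

Much of the risk carried by an insurer comes from a few very large claims, and these tend to occur when some other variable is also large. One measure of this joint behaviour is the marginal expected shortfall of Acharya et al. (2017), whose estimation outside the data range was studied by Cai et al. (2015) and Padoan et al. (2023). Another is the marginal mean excess, for which we refer to Das and Fasen-Hartmann (2018).

Goegebeur et al. (2021, 2023) brought covariates into this theory. Let $(Y^{(1)},Y^{(2)})$ be observed together with $X\in\mathbb R^d$. Write $F_j(\cdot|x)$ for the conditional distribution function of $Y^{(j)}$, and $U_j(t|x)=\inf\{y:F_j(y|x)\ge1-1/t\}$. The second of these papers defines the conditional marginal excess moment
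$$
\theta_{\beta,p}(x)=\mathbb E\left[(Y^{(1)}-U_1(1/p|x))_+^\beta\,\middle|\,Y^{(2)}>U_2(1/p|x),\,X=x\right]. \tag{1}
$$
The excess is interpreted as the payment of a reinsurer, and the power $\beta$ gives access to its mean and variance. Those authors prove asymptotic normality of a kernel estimator at a fixed $x$. Its effective sample size is $kh_n^d$, where $k/n$ is the tail fraction and $h_n$ the bandwidth. The same effective sample size appears in other local extreme value methods, such as that of Bladt et al. (2025), and it makes them inaccurate when there are several covariates. A common remedy is to impose structure, for instance additivity (Yoshida, 2023).

A treaty, however, covers a whole portfolio. If a policy pays its excess over $U_1(1/p|X)$ whenever $Y^{(2)}>U_2(1/p|X)$, then the $\beta$th moment of the payment on a randomly chosen policy is $p\,\Theta_{\beta,p}$, where
$$
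\Theta_{\beta,p}:=\mathbb E\,\theta_{\beta,p}(X). \tag{2}
$$
The total payment on $M$ independent policies has mean $Mp\Theta_{1,p}$ and variance $M(p\Theta_{2,p}-p^2\Theta_{1,p}^2)$. The covariates cannot be ignored in (2), because each policy has its own unknown retention and trigger. On the other hand, $\Theta_{\beta,p}$ is a single number, so it might be estimable as accurately as if there were no covariates.

In this paper we determine when this is so, and what the best rate is otherwise. Let $\rho$ be the second order exponent and $\eta\le1$ the Hölder exponent, and put $q=d/\eta$ and
$$
r_0=\frac1{2+1/\rho},\quad r_1=\frac1{2+1/\rho+q},\quad r_2=\frac2{2+1/\rho+q/2},\quad r=\min\{r_0,\,r_2,\,(1+\beta)r_1\}. \tag{3}
$$
Here $n^{-r_0}$ is the classical rate without covariates, and $n^{-r_1}$ is the rate for a single policy. In the model of Section 2, which assumes Pareto-type margins, asymptotic dependence and $\beta\gamma_1<1/2$, the minimax relative error for $\Theta_{\beta,p}$ is $n^{-r}$ up to logarithms. For $\eta=\rho=1$ the exponents are as follows.

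| Number of covariates $d$ | 1 | 2 | 3 | 4 | 6 | 9 |
|---|---|---|---|---|---|---|
| One policy | 1/4 | 1/5 | 1/6 | 1/7 | 1/9 | 1/12 |
| Portfolio, $\beta=1$ | 1/3 | 1/3 | 1/3 | 2/7 | 2/9 | 1/6 |
| Portfolio, $\beta=2$ | 1/3 | 1/3 | 1/3 | 1/3 | 1/3 | 1/4 |

Higher moments can therefore be strictly easier to estimate than lower ones. The reason is that $\beta$ acts as a smoothness index. For a general tail copula, the excess moment is a function of Hölder order $1+\beta$ of the unknown thresholds, and this order limits how far the effect of estimating them can be removed. For $\beta=0$, where $\Theta_{0,p}$ tends to the average tail dependence coefficient, averaging does not improve the exponent at all.

The closest results in extreme value theory concern integrals over a one-dimensional time index. They treat the scedasis function (Einmahl et al., 2016), the extreme value index (de Haan and Zhou, 2021) and the spectral measure (Drees, 2023). Minimax rates without covariates are given by Hall and Welsh (1984), Drees and Huang (1998) and Zhang et al. (2023). We are not aware of earlier results on (2).

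Several of our tools come from the estimation of integral functionals. Expansion around a pilot estimator, and the transition that corresponds to $r_2$, go back to Bickel and Ritov (1988) and Birgé and Massart (1995). Cubic terms were treated by Kerkyacharian and Picard (1996) and Robins et al. (2008), and the role of the smoothness of the functional is discussed by Nemirovski (2000). Our lower bound uses the moment matching method of Lepski et al. (1999) and Cai and Low (2011).

Two further steps are needed here. First, (1) contains a discontinuous indicator, which we remove by means of the homogeneity of the tail copula. Second, the tail model is only approximate, so we estimate each factor of each correction term at its own tail level. This allocation of accuracy is in the spirit of multilevel Monte Carlo (Giles, 2008).

Section 2 gives the model and the estimator, Section 3 its asymptotic properties, and Section 4 the lower bound. Auxiliary results are proved in Section 5 and the main results in Section 6.

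## 2 Estimator for the portfolio moment

We observe $n$ independent copies of $(Y^{(1)},Y^{(2)},X)$. The $Y^{(j)}$ are positive, $X$ has a density $f_X$ on $[0,1]^d$, and $\|\cdot\|$ denotes the maximum norm of a vector. Put $\bar F_j=1-F_j$ and
$$
R_t(y_1,y_2|x)=t\,\mathbb P\left(\bar F_1(Y^{(1)}|x)\le y_1/t,\ \bar F_2(Y^{(2)}|x)\le y_2/t\,\middle|\,X=x\right).
$$
Fix $\beta\ge0$, $\eta\in(0,1]$, $\rho>0$, $\kappa\in(0,1/2]$ and $L>1$, with the convention $y_+^0=\mathbb 1_{\{y>0\}}$. Let $\mathcal P$ be the class of laws that satisfy the following conditions for all $x,x'\in[0,1]^d$ and $j=1,2$.

**Assumption $(\mathcal D)$.** The function $F_j(\cdot|x)$ is continuous, and
$$
\left|\frac{\bar F_j(y|x)}{A_j(x)y^{-1/\gamma_j(x)}}-1\right|\le Ly^{-\rho/\gamma_j(x)},\qquad y\ge1,
$$
with $\beta\gamma_1(x)\le\kappa-1/L$.

**Assumption $(\mathcal S)$.** There is a function $R$ with $R(1,1|x)\ge1/L$ such that
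$$
|R_t(y_1,y_2|x)-R(y_1,y_2|x)|\le Lt^{-\rho}(y_1y_2)^\kappa,\qquad t\ge1,\quad y_1,y_2\in(0,1].
$$

**Assumption $(\mathcal H)$.** Each $g\in\{f_X,A_j,\gamma_j\}$ takes values in $[1/L,L]$ and satisfies $|g(x)-g(x')|\le L\|x-x'\|^\eta$. Moreover,
$$
|R(y_1,y_2|x)-R(y_1,y_2|x')|\le L(y_1y_2)^\kappa\|x-x'\|^\eta,\qquad y_1,y_2\in(0,1].
$$

These are uniform versions of the conditions of Goegebeur et al. (2023), with one Hölder exponent and one second order exponent. Their weight $y_1^\kappa\wedge1$ yields ours through the identity $R_t(y_1,y_2|x)=y_2R_{t/y_2}(y_1/y_2,1|x)$. Unlike them, we do not assume that $R$ is differentiable, and we restrict only the size of the marginal remainders.

Throughout, $p$ and the intermediate sequence $k$ satisfy
$$
n^{-L}\le p\le 1/n,\qquad n^{c_0}\le k\le n^{1-c_0}, \tag{4}
$$
for a fixed $c_0>0$, and $\Lambda:=\ln(k/(np))$. The letters $c,C,K$ denote positive constants that do not depend on $n$, $p$, $k$, $x$ or the law in $\mathcal P$. We write $u\lesssim v$, or $u=\tilde O(v)$, if $|u|\le C(\ln n)^Kv$ for large $n$.

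The limit $R(\cdot,\cdot|x)$ extends to a function on $(0,\infty)^2$ that is homogeneous of order one. Let $\nu_x$ be the measure on $\mathbb R^2$ defined by
$$
\nu_x((z_1,\infty)\times(z_2,\infty))=R(e^{-z_1},e^{-z_2}|x).
$$
Fix a $C^\infty$ probability density $\chi$ supported in $[1/4,1/3]$, and define
$$
J_\gamma(y)=\int_0^y(u^{-\gamma}-1)_+^\beta\,du,\qquad 
G(\gamma,z)=\chi(u+v)\,\frac{u+v}{u}\,J_\gamma\!\left(\frac uv\right),\quad (u,v)=(e^{-z_1},e^{-z_2}).
$$
The estimator rests on the following representation, in which the indicator of the trigger no longer appears.

**Lemma 1.** *Assume $(\mathcal D)$, $(\mathcal S)$, $(\mathcal H)$ and (4). Then*
$$
\theta_{\beta,p}(x)=\left(\frac{A_1(x)}p\right)^{\beta\gamma_1(x)}I(x)\,(1+O(p^\rho)),\qquad I(x):=\int G(\gamma_1(x),z)\,\nu_x(dz)\in[c,C].
$$
*Moreover, $\sup_x\theta_{\beta,p}(x)\lesssim\Theta_{\beta,p}$.*

Set
$$
s=\min(1+\beta,4),\qquad r^*=\min\left\{(1+\beta)r_1,\ r_2,\ r_0+r_1,\ \frac\rho{1+\rho}\right\},\qquad \Delta=n^{-r_1},\qquad\epsilon=n^{-r^*}.
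$$
Since $r_2<4r_1$, we have $\Delta^s\le\epsilon\le\Delta$. Also $\min(r_0,r^*)=r$.

Split the sample into blocks $\mathcal B_1,\dots,\mathcal B_5$ of size $N=\lfloor n/\ln n\rfloor$ and a remaining block $\mathcal B_0$. For an integer $\lambda\ge0$ put $\sigma_\lambda=2^{-\lambda\eta}$, and let $\lambda_0$ be the smallest $\lambda$ with $\sigma_\lambda\le\Delta$. The dyadic cubes of side $2^{-\lambda_0}$ are called *cells*.

**Step 1: marginal pilots.** For a cell $Q$, let $N_Q$ be the number of observations of $\mathcal B_1$ with $X_i\in Q$, and let $\hat U_{j,Q}$ be the empirical tail quantile function of their $Y^{(j)}$ values. With $t_0=\Delta^{1/\rho}$, define on $Q$
$$
\tilde f=\frac{N_Q}{N|Q|},\qquad\tilde\gamma_j=\ln\frac{\hat U_{j,Q}(e/t_0)}{\hat U_{j,Q}(1/t_0)},\qquad\tilde A_j=t_0\,\hat U_{j,Q}(1/t_0)^{1/\tilde\gamma_j},\qquad \tilde U=(\tilde A_1/p)^{\tilde\gamma_1}.
$$

**Step 2: tail statistics.** For $\xi=(a_1,b_1,a_2,b_2)$, let $S_\xi z=((1+a_j)z_j+b_j)_{j=1,2}$. For a multi-index $\alpha\in\mathbb N_0^4$ with $|\alpha|<s$, define on each cell
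$$
T_\alpha(z)=\frac1{\alpha!}\,\partial_\xi^\alpha\,G\!\left(\frac{\tilde\gamma_1}{1+a_1},S_\xi z\right)\Big|_{\xi=0}.
$$
For a tail level $t$, put $E_j(t)=\ln Y^{(j)}/\tilde\gamma_j(X)-\ln(\tilde A_j(X)/t)$ and
$$
W_*(t)=1,\qquad W_{j1}(t)=\frac{\mathbb 1_{\{E_j(t)>0\}}}t,\qquad W_{j2}(t)=\frac{E_j(t)_+}t,\qquad W_\alpha(t)=\frac{T_\alpha(E_1(t),E_2(t))}t .
$$
Let $\mathcal I$ be the set of all these indices. We call $*,11,12,21,22$ the *marginal* indices.

For $\iota\in\mathcal I$ and $\delta\in[\epsilon,\Delta]$, set
$$
Z_\iota(\delta)=\sum_{u=0}^3w_u\,W_\iota(e^{-u}\delta^{1/\rho}),
$$
where the $w_u$ are the Lagrange weights for which $\sum_uw_u\,\pi(\rho^{-1}\ln\delta-u)=\pi(\ln(k/n))$ for every polynomial $\pi$ of degree at most 3. They satisfy $w_u\lesssim1$. Their purpose is to make statistics computed at different tail levels estimate the same quantity. A further subscript $i$ will refer to the $i$th observation.

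**Step 3: expansion around the pilots.** For marginal $\iota$ put $\tilde\mu_\iota=\tilde f$. Divide $\mathcal B_2$ into $\lceil\ln^2n\rceil$ groups of a common size $N'$, as large as possible. On a cell $Q$, let $\tilde\mu_\alpha$ be a median over the groups of
$$
\frac1{N'|Q|}\sum_{i\in\text{group}}\mathbb 1_{\{X_i\in Q\}}Z_{\alpha,i}(\Delta).
$$
For $y=(y_\iota)_{\iota\in\mathcal I}$, define $\xi(y)$ by $a_j=y_{j1}/y_{j2}-1$ and $b_j=\ln(y_*/y_{j1})$, and let
$$
\Psi(y)=\exp\left\{\beta\tilde\gamma_1\left(\frac{\Lambda-b_1}{1+a_1}-\Lambda\right)\right\}\sum_{|\alpha|<s}\xi(y)^\alpha\,y_\alpha. \tag{5}
$$
We shall see that $f_X\theta_{\beta,p}$ is close to $\tilde U^\beta\Psi(\mu)$, for a vector $\mu(x)$ close to $f_X(x)\mathbb E[W(k/n)|X=x]$. The coefficients of its Taylor expansion at $\tilde\mu$ are the known functions
$$
\omega_{\boldsymbol\iota}=\frac{\tilde U^\beta}{m!}\,\partial_{\iota_1}\cdots\partial_{\iota_m}\Psi(\tilde\mu),\qquad\boldsymbol\iota\in\mathcal I^m,\quad1\le m<s.
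$$

**Step 4: estimation of the Taylor terms.** For $m=1$ put
$$
\hat\Gamma_\iota=\frac1{|\mathcal B_0|}\sum_{i\in\mathcal B_0}\omega_\iota(X_i)W_{\iota,i}(k/n)-\int\omega_\iota\tilde\mu_\iota\,dx .
$$
Let $\Pi_\lambda$ be the operator of Lebesgue averaging over dyadic cubes of side $2^{-\lambda}$. Put $D_{\lambda_0}=\Pi_{\lambda_0}$ and $D_\lambda=\Pi_\lambda-\Pi_{\lambda-1}$ for $\lambda>\lambda_0$, and write $D_\lambda(x,x')$ for the kernel of $D_\lambda$. For $m\in\{2,3\}$ put
$$
\hat\Gamma_{\boldsymbol\iota}=\sum_{\substack{\lambda_1,\dots,\lambda_m\ge\lambda_0\\ \sigma_{\lambda_1}\cdots\sigma_{\lambda_m}>\epsilon}}\int\omega_{\boldsymbol\iota}\prod_{l=1}^m\hat g_{l,\boldsymbol\lambda}\,dx, \tag{6}
$$
where
$$
\hat g_{l,\boldsymbol\lambda}(x)=\frac1N\sum_{i\in\mathcal B_{l+2}}D_{\lambda_l}(x,X_i)\,Z_{\iota_l,i}(\delta_l)-D_{\lambda_l}\tilde\mu_{\iota_l}(x),\qquad\delta_l=\frac\epsilon{\prod_{l'\ne l}\sigma_{\lambda_{l'}}}.
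$$
Our estimator is
$$
\hat\Theta_{\beta,p}=\int\tilde U^\beta\tilde\mu_0\,dx+\sum_{1\le m<s}\ \sum_{\boldsymbol\iota\in\mathcal I^m}\hat\Gamma_{\boldsymbol\iota},
$$
where $\tilde\mu_0$ corresponds to $\alpha=0$. It is set to zero if any ingredient is undefined. The construction uses $\eta$ and $\rho$, but not $\kappa$ or $L$.

## 3 Asymptotic properties

Our first main result gives the rate of convergence, uniformly over the model.

**Theorem 1.** *Let $\beta\ge0$ and $k=\lfloor n^{2r_0}\rfloor$. There is a constant $K$ such that*
$$
\sup_{\mathbb P\in\mathcal P}\ \sup_{n^{-L}\le p\le1/n}\mathbb P\left(\left|\frac{\hat\Theta_{\beta,p}}{\Theta_{\beta,p}}-1\right|>(\ln n)^Kn^{-r}\right)\longrightarrow0 .
$$

For the limiting distribution, put $\tilde\theta=\tilde U^\beta\tilde\mu_0/\tilde f$ and
$$
v_p^2=\frac{\mathbb E[\gamma_1^2(X)\theta_{\beta,p}^2(X)]}{\Theta_{\beta,p}^2},\qquad\hat v_p^2=\frac{\int\tilde\gamma_1^2\,\tilde\theta^2\tilde f\,dx}{(\int\tilde\theta\tilde f\,dx)^2}.
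$$
By Lemma 1, $c\le v_p\lesssim1$.

**Theorem 2.** *Assume $(\mathcal D)$, $(\mathcal S)$, $(\mathcal H)$, (4), $\beta>0$ and $\sqrt k\,(k/n)^\rho\to0$. Assume also that either*

*(i) $d/\eta<\min(\beta,2)(2+1/\rho)$, or*

*(ii) $k\le n^{2r-c}$ for some $c>0$.*

*Then $\hat v_p/v_p\to1$ in probability, and*
$$
\frac{\sqrt k}{\beta\,\hat v_p\ln(k/(np))}\left(\frac{\hat\Theta_{\beta,p}}{\Theta_{\beta,p}}-1\right)\rightsquigarrow\mathcal N(0,1).
$$

No bandwidth appears in the normalization. In case (i), the only upper restriction on $k$ is the bias condition familiar from the Hill estimator. In both cases, if $z$ is the $(1-a/2)$-quantile of the standard normal law, then $\hat\Theta_{\beta,p}\exp(\pm z\beta\hat v_p\Lambda/\sqrt k)$ are the endpoints of a confidence interval of asymptotic level $1-a$.

## 4 Minimax lower bound

The exponent in Theorem 1 cannot be improved.

**Theorem 3.** *Let $\beta\ge0$, and let $L$ be large enough in terms of the other parameters. There are constants $c,K>0$ such that, for every sequence $p\le1/n$,*
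$$
\liminf_{n\to\infty}\ \inf_{\check\Theta}\ \sup_{\mathbb P\in\mathcal P}\mathbb P\left(\left|\frac{\check\Theta}{\Theta_{\beta,p}}-1\right|>(\ln n)^{-K}n^{-r}\right)\ge\frac13,
$$
*where the infimum is over all estimators. The same statement holds for estimating $\theta_{\beta,p}(x_0)$ at a fixed interior point, with $cn^{-r_1}$ in place of $(\ln n)^{-K}n^{-r}$. Both bounds remain true if $R(\cdot,1|x)$ is required to be continuously differentiable.*

Theorems 1 and 3 give the following regimes. Put $\bar q=q/(2+1/\rho)$.

- If $\beta\le2$, the exponent is $r_0$ for $\bar q\le\beta$, and $(1+\beta)r_1$ for larger $\bar q$.
- If $2<\beta<3$, it is $r_0$ for $\bar q\le2$, then $r_2$ up to $\bar q=2(\beta-1)/(3-\beta)$, and then $(1+\beta)r_1$.
- If $\beta\ge3$, it is $r_0$ for $\bar q\le2$, and $r_2$ for larger $\bar q$.

The lower bound concerns the class $\mathcal P$. We do not claim that it is sharp for smaller models, such as those with a fixed modulus of continuity for the derivative of $R$, or with the Hölder conditions that Goegebeur et al. (2023) place on the marginal remainders. We also do not determine the logarithmic factors or study adaptation to $\eta$ and $\rho$.

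## 5 Preliminary results

We first control the marginal pilots.

**Lemma 2.** *With probability tending to one, uniformly over $\mathcal P$,*
$$
\|\tilde f-f_X\|_\infty+\sum_{j=1}^2\left(\|\tilde\gamma_j-\gamma_j\|_\infty+\|\tilde A_j-A_j\|_\infty\right)\lesssim\Delta .
$$

From now on we condition on $\mathcal B_1$ and assume that this bound holds. Put $\kappa_0=\kappa-2/(3L)$ and $\kappa_1=\kappa-1/(3L)$. For a difference $\nu$ of measures that are finite on $(1,\infty)^2$, define
$$
\|\nu\|=\sup_{z_1,z_2\ge1}e^{\kappa_1(z_1+z_2)}\left|\nu((z_1,\infty)\times(z_2,\infty))\right|.
$$
Let $\nu_x^\xi$ be the image of $\nu_x$ under $S_\xi^{-1}$, and set
$$
M_*=1,\qquad M_{j1}=e^{-b_j},\qquad M_{j2}=\frac{e^{-b_j}}{1+a_j},\qquad M_\alpha=\int T_\alpha\,d\nu_x^\xi .
$$
We write these as $M_\iota(\xi|x)$. Put $s_\iota=s$ for marginal $\iota$, and $s_\alpha=s-|\alpha|$.

The function $R$ is monotone and homogeneous, and $R(u_1,u_2|x)\le u_1\wedge u_2\le\sqrt{u_1u_2}$. Hence
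$$
|R(u_1e^{h_1},u_2e^{h_2}|x)-R(u_1,u_2|x)|\le(e^{|h_1|\vee|h_2|}-1)\sqrt{u_1u_2}. \tag{7}
$$
Together with $(\mathcal H)$ and $\kappa_1<\kappa\le1/2$, this shows that, for $\xi,\xi'$ in a fixed small neighbourhood of zero,
$$
\|\nu_x^\xi\|\le C,\qquad\|\nu_x^\xi-\nu_{x'}^{\xi'}\|\le C(\|\xi-\xi'\|+\|x-x'\|^\eta). \tag{8}
$$

The next lemma expresses the fact that the excess moment is smooth of order $s$, whatever the tail copula.

**Lemma 3.** *(i) If $\nu,\nu'$ are positive measures of norm at most $C$, then*
$$
\left|\int T_\alpha\,d(\nu-\nu')\right|\le C\|\nu-\nu'\|^{1\wedge s_\alpha}.
$$

*(ii) For $\xi$ in a fixed small neighbourhood of zero,*
$$
\int G\!\left(\frac{\tilde\gamma_1}{1+a_1},z\right)\nu_x(dz)=\sum_{|\alpha|<s}\xi^\alpha M_\alpha(\xi|x)+O(\|\xi\|^s).
$$

*(iii) In the same neighbourhood, $M_\iota(\xi|x)$ differs by $O(\|\xi\|^{s_\iota})$ from a polynomial in $\xi$ of degree at most 3.*

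The error of the marginal pilots at level $t$ is the vector $\xi(x,t)$ with coordinates
$$
a_j=\frac{\tilde\gamma_j(x)}{\gamma_j(x)}-1,\qquad b_j=a_j\ln\frac{\tilde A_j(x)}t+\ln\frac{\tilde A_j(x)}{A_j(x)} .
$$
It is affine in $\ln t$. All levels used in Section 2 lie in $[n^{-2},n^{-c}]$ for some $c>0$, and in this range $\|\xi(x,t)\|\lesssim\Delta$. Define
$$
\mu_\iota(x)=f_X(x)\,M_\iota(\xi(x,k/n)|x).
$$
These functions are bounded, by (8) and Lemma 3(i).

**Lemma 4.** *For $t\in[n^{-2},n^{-c}]$, $\delta\in[\epsilon,\Delta]$, and $x,x'$ in the same cell,*
$$
\mathbb E[W_\iota(t)|X=x]=M_\iota(\xi(x,t)|x)+O(t^{\rho(1\wedge s_\iota)}),\qquad\mathbb E[W_\iota^2(t)|X=x]\le C/t, \tag{9}
$$
$$
f_X(x)\,\mathbb E[Z_\iota(\delta)|X=x]=\mu_\iota(x)+\tilde O(\delta^{1\wedge s_\iota}+\Delta^{s_\iota}),\qquad\mathbb E[Z_\iota^2(\delta)|X=x]\lesssim\delta^{-1/\rho}, \tag{10}
$$
$$
|\mu_\iota(x)-\mu_\iota(x')|\lesssim\|x-x'\|^{\eta(1\wedge s_\iota)}. \tag{11}
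$$

Put $g_\iota=\mu_\iota-\tilde\mu_\iota$ and $\Gamma_{\boldsymbol\iota}=\int\omega_{\boldsymbol\iota}\,g_{\iota_1}\cdots g_{\iota_m}\,dx$.

**Lemma 5.** *With probability tending to one, uniformly, $\|g_\iota\|_\infty\lesssim\Delta^{1\wedge s_\iota}$ for all $\iota$. On this event, $\tilde\theta=\theta_{\beta,p}(1+\tilde O(\Delta))$, $\|\omega_{\boldsymbol\iota}\|_\infty\lesssim\Theta_{\beta,p}$, and*
$$
\Theta_{\beta,p}=\int\tilde U^\beta\tilde\mu_0\,dx+\sum_{1\le m<s}\sum_{\boldsymbol\iota\in\mathcal I^m}\Gamma_{\boldsymbol\iota}+\tilde O(\epsilon\,\Theta_{\beta,p}).
$$
*Moreover, if $\boldsymbol\iota\in\mathcal I^m$ and $\omega_{\boldsymbol\iota}\not\equiv0$, then*
$$
s_{\iota_l}\ge s-m+1>1,\qquad l=1,\dots,m. \tag{12}
$$

We now condition on $\mathcal B_2$ as well, and assume that the event in Lemma 5 occurs.

**Proposition 1.** *For $2\le m<s$ and $\boldsymbol\iota\in\mathcal I^m$, we have $\mathbb E(\hat\Gamma_{\boldsymbol\iota}-\Gamma_{\boldsymbol\iota})^2\lesssim\epsilon^2\Theta_{\beta,p}^2$.*

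### 5.1 Proof of Lemma 2

A cell has volume of order $\Delta^q$, and $n\Delta^{2+1/\rho+q}=1$. Thus $N|Q|\Delta^2\ge c\Delta^{-1/\rho}/\ln n$. Chernoff's inequality, $(\mathcal H)$ and a union bound over the $O(n)$ cells give $\|\tilde f-f_X\|_\infty\le C\Delta$ with probability tending to one. On this event $N_Qt_0\ge c\Delta^{-2}/\ln n$ for every cell.

Fix $x\in Q$ and $t\in\{t_0,t_0/e\}$, and put $y_\pm=(A_j(x)e^{\pm\Delta\ln^2n}/t)^{\gamma_j(x)}$. By $(\mathcal D)$ and $(\mathcal H)$,
$$
\mathbb P(Y^{(j)}>y_\pm\,|\,X\in Q)=t\,e^{\mp\Delta\ln^2n}(1+O(\Delta\ln n)).
$$
Given $N_Q$, Chernoff's inequality shows that $y_-\le\hat U_{j,Q}(1/t)\le y_+$ outside an event of probability $2e^{-c\ln^3n}$. Hence, with probability tending to one, all cells satisfy
$$
\ln\hat U_{j,Q}(1/t)=\gamma_j(x)\ln(A_j(x)/t)+O(\Delta\ln^2n).
$$
Substitution in Step 1, together with $(\mathcal H)$, gives the result. ∎

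### 5.2 Proof of Lemma 3

Let $\gamma$ range over the values in $[1/(2L),2L]$ with $\beta\gamma\le\kappa_0$. This range contains $\tilde\gamma_1/(1+a_1)$ for small $\xi$ and large $n$. Call a function of $(\gamma,z)$ *regular* if it is $C^\infty$, it vanishes unless $\ln3\le z_1\wedge z_2\le\ln8$, and each of its partial derivatives is bounded by a polynomial in $z$ times $e^{\kappa_0(z_1+z_2)}$. The function $G$ has this support property.

With $w=z_1-z_2$, we have
$$
J_\gamma(e^{-w})=\int_{w_+}^\infty(e^{\gamma y}-1)^\beta e^{-y}dy
=J_\gamma(1)-w_+^{1+\beta}\int_0^1y^\beta\left(\frac{e^{\gamma wy}-1}{wy}\right)^\beta e^{-wy}dy .
$$
We consider three parts of the support of $G$.

- For $|w|\le2$, the point $z$ is bounded, and the last integral is a smooth function of $(\gamma,w)$.
- For $w\le-1$, the coordinate $z_1$ is bounded and $J_\gamma(e^{-w})=J_\gamma(1)$.
- For $w\ge1$, the coordinate $z_2$ is bounded. By the first expression, every derivative of $J_\gamma(e^{-w})$ is bounded by a polynomial in $w$ times $e^{(\beta\gamma-1)w}$. Multiplication by $1/u=e^{z_1}$ leaves a polynomial times $e^{\beta\gamma z_1}$.

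A partition of unity in $w$, followed by differentiation in $\xi$, therefore gives
$$
G=G^{(0)}+G^{(1)}w_+^{1+\beta},\qquad T_\alpha=T_\alpha^{(0)}+T_\alpha^{(1)}w_+^{1+\beta-|\alpha|}. \tag{13}
$$
All four coefficients are regular, and $G^{(1)},T_\alpha^{(1)}$ have a fixed compact support in $z$.

(i) Put $\delta=\|\nu-\nu'\|$. If $T$ is regular, Fubini's theorem gives
$$
\int T\,d(\nu-\nu')=\int_{(1,\infty)^2}\partial_1\partial_2T(z)\,(\nu-\nu')((z_1,\infty)\times(z_2,\infty))\,dz. \tag{14}
$$
Since $\kappa_0<\kappa_1$, the contribution of $T_\alpha^{(0)}$ is $O(\delta)$.

Let $a=1+\beta-|\alpha|$, so that $a\wedge1=s_\alpha\wedge1$. We may assume $\delta>0$. Let $\varphi$ be the convolution of $w_+^a$ with a smooth nonnegative kernel of width $\delta$. On a fixed compact interval,
$$
|\varphi(w)-w_+^a|\le C\delta^{a\wedge1},\qquad\int(|\varphi|+|\varphi'|+|\varphi''|)\,dw\le C\delta^{(a\wedge1)-1}.
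$$
For the second bound, note that $\varphi$ is increasing. If $a\ge1$, it is also convex with bounded derivative. If $a<1$, it satisfies $|\varphi''(w)|\le C(\delta+|w|)^{a-2}$.

Replacing $w_+^a$ by $\varphi$ in (13) changes each integral by $O(\delta^{a\wedge1})$. Applying (14) to $T_\alpha^{(1)}\varphi$ gives another $O(\delta^{a\wedge1})$. This proves (i).

(ii) The function $w_+^{1+\beta}$ has $\lceil s\rceil-1$ derivatives, and the last of them is locally Hölder with exponent $s-\lceil s\rceil+1$. Let $\kappa'=(\kappa_0+\kappa_1)/2$. For small $\xi$, (13) and Taylor's formula give
$$
G\!\left(\frac{\tilde\gamma_1}{1+a_1},S_\xi z\right)=\sum_{|\alpha|<s}\xi^\alpha T_\alpha(z)+O\left(\|\xi\|^se^{\kappa'(z_1+z_2)}\mathbb 1_{\{z_1,z_2>1\}}\right).
$$
Summation over unit squares shows that $\int_{(1,\infty)^2}e^{\kappa'(z_1+z_2)}d\nu\le C\|\nu\|$ for positive $\nu$. Integrating the expansion against $\nu_x^\xi$ proves (ii).

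(iii) The statement is clear for marginal indices. Otherwise write $M_\alpha(\xi|x)=\int T_\alpha(S_\xi^{-1}z)\,\nu_x(dz)$. By (13), the argument for (ii) applies to this integrand with $s_\alpha$ in place of $s$. The Taylor polynomial has degree $\lceil s_\alpha\rceil-1\le3$. ∎

### 5.3 Proof of Lemma 4

Given $X=x$, the event $E_j(t)>z_j$ is the event $Y^{(j)}>y$, where $y=(\tilde A_je^{z_j}/t)^{\tilde\gamma_j}$. With $(a_j,b_j)$ taken from $\xi(x,t)$, this value of $y$ satisfies
$$
t^{-1}A_j(x)\,y^{-1/\gamma_j(x)}=e^{-(1+a_j)z_j-b_j}. \tag{15}
$$
Thus $(\mathcal D)$ gives, uniformly in $z_j\ge0$,
$$
u_j:=t^{-1}\mathbb P(E_j(t)>z_j\,|\,X=x)=e^{-(1+a_j)z_j-b_j}(1+O(t^\rho)). \tag{16}
$$
This proves (9) for marginal indices.

Let $\nu_{x,t}$ be $t^{-1}$ times the conditional law of $(E_1(t),E_2(t))$. Its mass on $(z_1,\infty)\times(z_2,\infty)$ is $R_{1/t}(u_1,u_2|x)$, and $u_j\le1$ when $z_j\ge1$. Assumption $(\mathcal S)$, (7) and (16) give
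$$
\|\nu_{x,t}-\nu_x^{\xi(x,t)}\|\le Ct^\rho .
$$
Lemma 3(i) now gives the mean of $W_\alpha(t)$. Since $z_1\wedge z_2$ is bounded on the support of $T_\alpha$, we have $T_\alpha^2(z)\le C\sum_je^{2\kappa_1z_j}\mathbb 1_{\{z_j>0\}}$. As $2\kappa_1<1$, the bound on the second moment follows from (16).

By Lemma 3(iii), $M_\iota(\xi(x,t)|x)$ differs by $\tilde O(\Delta^{s_\iota})$ from a polynomial in $\ln t$ of degree at most 3. The weights $w_u$ reproduce this polynomial at $t=k/n$, so (10) follows from (9).

Finally, the pilots are constant on a cell. Hence $\|\xi(x,k/n)-\xi(x',k/n)\|\lesssim\|x-x'\|^\eta$ there, and (11) follows from (8), Lemma 3(i) and $(\mathcal H)$. ∎

### 5.4 Proof of Lemma 5

By (10) and (11), each group average in Step 3 has mean $\mu_\alpha(x)+\tilde O(\Delta^{1\wedge s_\alpha})$ for every $x\in Q$. Its variance is $\tilde O(\Delta^{-1/\rho-q}/n)=\tilde O(\Delta^2)$. By Chebyshev's inequality, it lies within two standard deviations of its mean with probability at least $3/4$. By Hoeffding's inequality, the median does so with probability at least $1-e^{-c\ln^2n}$. A union bound gives the estimate for $g_\alpha$. For marginal indices it follows from Lemma 2.

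Write $\xi=\xi(x,k/n)$, and note that $\xi(\mu(x))=\xi$. Apply (15) with $t=k/n$ and $y=(A_1(x)/p)^{\gamma_1(x)}$. This gives $z_1=(\Lambda-b_1)/(1+a_1)$, and so
$$
\left(\frac{A_1(x)}p\right)^{\beta\gamma_1(x)}=\tilde U^\beta\exp\left\{\beta\tilde\gamma_1\left(\frac{\Lambda-b_1}{1+a_1}-\Lambda\right)\right\}=\tilde U^\beta(1+\tilde O(\Delta)).
$$
In particular, $\tilde U^\beta$ is of the same order as $\theta_{\beta,p}$. Since $\tilde\gamma_1/(1+a_1)=\gamma_1(x)$, Lemmas 1 and 3(ii) yield
$$
f_X\theta_{\beta,p}=\tilde U^\beta\left\{\Psi(\mu)+\tilde O(\Delta^s+p^\rho)\right\}. \tag{17}
$$
Here $\Delta^s\le\epsilon$ and $p^\rho\le n^{-\rho}\le\epsilon$. As $\Psi(\mu)=\tilde\mu_0+\tilde O(\Delta)$, the statement on $\tilde\theta$ follows.

Write $\Psi(y)=\sum_\alpha\psi_\alpha(y)y_\alpha$. Each $\psi_\alpha$ depends only on the marginal coordinates, and its derivatives up to order 4 are $\tilde O(1)$ on the segment from $\tilde\mu$ to $\mu$. With Lemma 1, this bounds $\omega_{\boldsymbol\iota}$. Because $\xi(\tilde\mu)=0$, the derivatives of $\psi_\alpha$ of order less than $|\alpha|$ vanish at $\tilde\mu$. A nonzero Taylor term containing $g_\alpha$ therefore has degree $m\ge|\alpha|+1$, which proves (12).

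It remains to compare $\Psi(\mu)=\sum_\alpha\psi_\alpha(\mu)(\tilde\mu_\alpha+g_\alpha)$ with its Taylor polynomial of degree $\lceil s\rceil-1$.

- The term $\psi_\alpha(\mu)\tilde\mu_\alpha$ leaves a remainder $\tilde O(\Delta^{\lceil s\rceil})$.
- If $s_\alpha>1$, then $g_\alpha=\tilde O(\Delta)$, and $\psi_\alpha(\mu)g_\alpha$ also leaves a remainder $\tilde O(\Delta^{\lceil s\rceil})$.
- If $s_\alpha\le1$, then $\psi_\alpha(\mu)g_\alpha$ contributes nothing to the Taylor polynomial, and it is $\tilde O(\Delta^{|\alpha|+s_\alpha})=\tilde O(\Delta^s)$.

Integrating (17) completes the proof. ∎

### 5.5 Proof of Proposition 1

Write $\omega=\omega_{\boldsymbol\iota}$. We may assume $\omega\not\equiv0$, so that (12) holds. After division by $\Theta_{\beta,p}$, we may also assume $\|\omega\|_\infty\lesssim1$.

By (11), (12) and Lemma 5, we have $\|D_\lambda g_{\iota_l}\|_\infty\lesssim\sigma_\lambda$ for all $\lambda\ge\lambda_0$, and $g_{\iota_l}=\sum_\lambda D_\lambda g_{\iota_l}$. Hence
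$$
\Gamma_{\boldsymbol\iota}=\sum_{\boldsymbol\lambda}\int\omega\prod_lD_{\lambda_l}g_{\iota_l}\,dx .
$$
Grouping the terms by the value of $\lambda_1+\dots+\lambda_m$ shows that those omitted from (6) add up to $\tilde O(\epsilon)$. There are $O(\ln^mn)$ retained terms. It therefore suffices to show that each is estimated with mean squared error $\tilde O(\epsilon^2)$.

Fix a retained $\boldsymbol\lambda$. Put $\tau_l=\sigma_{\lambda_l}$ and $\varrho=\epsilon/\prod_l\tau_l<1$. Then
$$
\delta_l=\varrho\,\tau_l\le\Delta,\qquad\delta_l\ge\epsilon\Delta^{1-m}\ge\Delta^{s-m+1}\ge\Delta^{s_{\iota_l}}. \tag{18}
$$
Write $\hat g_{l,\boldsymbol\lambda}=\bar g_l+N_l$, where $\bar g_l$ is the mean. The $N_l$ are independent and centred.

*Bias.* The operator $D_\lambda$ has norm at most 2 on bounded functions. By (10) and (18), $\|\bar g_l-D_{\lambda_l}g_{\iota_l}\|_\infty\lesssim\varrho\tau_l$. Thus $\|\bar g_l\|_\infty\lesssim\tau_l$, and the bias is $\tilde O(\varrho\prod_l\tau_l)=\tilde O(\epsilon)$.

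*Variance.* The operator $D_\lambda$ is an orthogonal projection in $L^2$, and $\int D_\lambda(x,x')^2dx'\le2^{\lambda d}=\sigma_\lambda^{-q}$. With $V_l=\delta_l^{-1/\rho}/n$, (10) gives, for every $\phi\in L^2$,
$$
\mathbb E\left(\int N_l\,\phi\,dx\right)^2\lesssim V_l\int\phi^2dx,\qquad\mathbb EN_l^2(x)\lesssim V_l\,\tau_l^{-q}. \tag{19}
$$
The centred part of the estimated term is the sum, over nonempty $S\subset\{1,\dots,m\}$, of
$$
\Xi_S=\int\omega\prod_{l\notin S}\bar g_l\prod_{l\in S}N_l\,dx .
$$
Let $h=|S|$, and choose $l^*\in S$ with the smallest $\tau_l$. Apply the first bound in (19) to $N_{l^*}$, conditionally on the other factors, and then the second bound to those factors. Using $\epsilon=\varrho\prod_l\tau_l$, we get
$$
\frac{\mathbb E\,\Xi_S^2}{\epsilon^2}\lesssim\frac1{\varrho^2}\prod_{l\in S}\frac{V_l}{\tau_l^2}\prod_{l\in S\setminus\{l^*\}}\tau_l^{-q}
\le n^{-h}\varrho^{-(2+h/\rho)}\prod_{l\in S}\tau_l^{-(2+1/\rho+q(1-1/h))}. \tag{20}
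$$
For $h=1$, the right side is $n^{-1}\delta_{l^*}^{-1/r_0}$. It is at most 1, because $\delta_{l^*}\ge\epsilon/\Delta\ge n^{-r_0}$.

For $h\ge2$, we have
$$
\frac{2+h/\rho}h\le1+\frac1\rho\le\frac1{r^*},\qquad\frac{2+1/\rho+q(1-1/h)}h\le\frac{2+1/\rho}2+\frac q4=\frac1{r_2}\le\frac1{r^*}.
$$
The right side of (20) is then at most
$$
n^{-h}\Big(\varrho\prod_{l\in S}\tau_l\Big)^{-h/r^*}\le n^{-h}\epsilon^{-h/r^*}=1. \qquad ∎
$$

## 6 Proof of the main results

### 6.1 Proof of Lemma 1

We suppress $x$ and write $U_1=U_1(1/p|x)$. By $(\mathcal D)$, $U_1=(A_1/p)^{\gamma_1}(1+O(p^\rho))$. Uniformly in $y\ge0$,
$$
\bar F_1(U_1(1+y))/p=(1+y)^{-1/\gamma_1}(1+O(p^\rho)),
$$
and the left side is at most 1. For $\beta>0$,
$$
\frac{\theta_{\beta,p}}{U_1^\beta}=\int_0^\infty\beta y^{\beta-1}R_{1/p}\left(\frac{\bar F_1(U_1(1+y))}p,1\right)dy
=\int_0^\infty\beta y^{\beta-1}R((1+y)^{-1/\gamma_1},1)\,dy+O(p^\rho).
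$$
The last step uses $(\mathcal S)$, (7) and $\kappa/\gamma_1\ge\beta+L^{-2}$. The last integral lies in $[c,C]$, because $u/L\le R(u,1)\le u$ for $u\le1$. It equals
$$
\int(u^{-\gamma_1}-1)_+^\beta\,\mathbb 1_{\{v\le1\}}\,R(du,dv). \tag{21}
$$
For $\beta=0$, (21) equals $R(1,1)$, and $\theta_{0,p}=R(1,1)+O(p^\rho)$ by $(\mathcal S)$.

Write $(u,v)=y(w,1-w)$ with $y>0$ and $0<w<1$. By homogeneity, the measure $R(du,dv)$ takes the form $dy\,\Phi(dw)$. Integration over $y$ shows that (21) and $\int G(\gamma_1,z)\,\nu_x(dz)$ are both equal to
$$
\int\frac1w\,J_{\gamma_1}\!\left(\frac w{1-w}\right)\Phi(dw).
$$

Finally, by $(\mathcal H)$ and (4), $(A_1(x)/p)^{\beta\gamma_1(x)}$ changes by at most a constant factor on cubes of side $(\ln n)^{-1/\eta}$. Hence $\Theta_{\beta,p}\ge c(\ln n)^{-q}\sup_x\theta_{\beta,p}(x)$. ∎

### 6.2 Proof of Theorem 1

We work conditionally on $\mathcal B_1$ and $\mathcal B_2$, on the events of Lemmas 2 and 5. If $\beta=0$, then $s=1$ and $\epsilon=n^{-r}$, and the result follows from Lemma 5.

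Let $\beta>0$. Put
$$
H=\sum_{\iota\in\mathcal I}\omega_\iota(X)W_\iota(k/n),\qquad\bar H=\frac1{|\mathcal B_0|}\sum_{i\in\mathcal B_0}(H_i-\mathbb EH).
$$
Differentiation of (5) gives
$$
\omega_{12}=\beta\Lambda\tilde\gamma_1\tilde\theta+O(\theta_{\beta,p}),\qquad\omega_{11}=-\beta\Lambda\tilde\gamma_1\tilde\theta+O(\theta_{\beta,p}), \tag{22}
$$
and $\omega_\iota=O(\theta_{\beta,p})$ for every other $\iota\in\mathcal I$. By (9) and (12),
$$
|\mathbb E\hat\Gamma_\iota-\Gamma_\iota|\le C(k/n)^\rho\int|\omega_\iota|\,dx\le C\Lambda(k/n)^\rho\,\Theta_{\beta,p}.
$$
Lemma 5 and Proposition 1 now give
$$
\frac{\hat\Theta_{\beta,p}}{\Theta_{\beta,p}}-1=\frac{\bar H}{\Theta_{\beta,p}}+O\left(\Lambda(k/n)^\rho\right)+\mathcal R,\qquad\mathbb E\mathcal R^2\lesssim\epsilon^2. \tag{23}
$$
By (9) and Lemma 5, $\mathbb E\bar H^2\lesssim\Theta_{\beta,p}^2/k$. For $k=\lfloor n^{2r_0}\rfloor$, both $k^{-1/2}$ and $(k/n)^\rho$ are of order $n^{-r_0}$. Since $\min(r_0,r^*)=r$, Chebyshev's inequality completes the proof. ∎

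### 6.3 Proof of Theorem 2

Lemmas 2 and 5 show that $\hat v_p/v_p\to1$ in probability.

Condition (i) is equivalent to $r^*>r_0$, and the bias condition gives $k=o(n^{2r_0})$. Since also $r^*\ge r$, under either (i) or (ii) the product $\sqrt k\,\epsilon$ is bounded by a negative power of $n$. The last two terms in (23) are therefore $o_{\mathbb P}(v_p\Lambda/\sqrt k)$.

By (22) and (9), we can write $H=H'+H''$, where
$$
H'=\beta\Lambda\,\tilde\gamma_1(X)\tilde\theta(X)\,\{W_{12}(k/n)-W_{11}(k/n)\},\qquad\mathbb EH''^2\le C\frac nk\,v_p^2\Theta_{\beta,p}^2 .
$$
As $\Lambda\to\infty$, the contribution of $H''$ to $\bar H$ is negligible.

By (16), the expression in braces has conditional mean $o(1)$ given $X=x$. Its conditional second moment is
$$
\frac nk\left(\int_0^\infty(z-1)^2e^{-z}dz+o(1)\right)=\frac nk(1+o(1)),
$$
and its conditional third absolute moment is $O((n/k)^2)$. These estimates are uniform in $x$. By Lemmas 1 and 5,
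$$
\operatorname{Var}H'=\frac nk\,\beta^2\Lambda^2v_p^2\,\Theta_{\beta,p}^2(1+o(1)),\qquad\frac{\mathbb E|H'|^3}{\sqrt n\,(\operatorname{Var}H')^{3/2}}\lesssim\frac1{\sqrt k}.
$$
Since $|\mathcal B_0|/n\to1$, the Berry–Esseen theorem gives the normal limit, uniformly over the pilots in the events of Lemmas 2 and 5. These events have probability tending to one. ∎

### 6.4 Proof of Theorem 3

**A common shock model.** Fix $\gamma=\kappa/(2+2\beta)$. Let $\sigma\to0$ with $\sigma\ge cn^{-r_0}$, and put $t=\sigma^{1/\rho}$. For large $n$ we have $2/n\le t\le1/4$. Let $\psi=\mathbb 1_{(0,t]}-\mathbb 1_{(t,2t]}$, and let $\Upsilon$ be an independent uniform variable on $[1-\sigma^{2+\beta},1]$.

For $|\zeta|\le\sigma$, generate $(V_1,V_2)$ by tossing a fair coin.

- On heads, $V_1$ is uniform on $(0,1)$ and $V_2=\Upsilon V_1$.
- On tails, $V_1$ has density $1+2\zeta\psi$ on $(0,1)$, and $V_2$ is uniform on the half of $(0,1)$ that does not contain $V_1$.

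Put $Y^{(1)}=V_1^{-\gamma}$ and $Y^{(2)}=1/V_2$.

The distribution function of $V_1$ is $F_\zeta(u)=u+\zeta\int_0^u\psi$. It satisfies
$$
F_\zeta(u)=(1+\zeta)u\,\left(1+O(\sigma)\mathbb 1_{\{u>t\}}\right)=(1+\zeta)u\,(1+O(u^\rho)).
$$
On $(0,1/2]$, the distribution function of $V_2$ is $A_2v$, where $A_2=(1+\mathbb E\Upsilon^{-1})/2$. So $(\mathcal D)$ holds for large $L$, with $A_1=1+\zeta$, $\gamma_1=\gamma$ and $\gamma_2=1$.

For $u,v\le1/2$, the copula of $(V_1,V_2)$ is $\frac12\mathbb E\min\{F_\zeta^{-1}(u),v/(A_2\Upsilon)\}$. It differs by $O(u^\rho(u\wedge v))$ from
$$
R_\zeta(u,v)=\frac12\,\mathbb E\min\left\{\frac u{1+\zeta},\frac v{A_2\Upsilon}\right\}.
$$
This proves the bound in $(\mathcal S)$ for indices at least 2. For smaller indices it holds because both terms lie between $0$ and $y_1\wedge y_2$. Moreover, $R_\zeta(1,1)\ge1/4$, the function $R_\zeta(\cdot,1)$ is continuously differentiable, and $|R_\zeta-R_{\zeta'}|\le C|\zeta-\zeta'|(u\wedge v)$.

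Since $p\le t/2$, the retention is $((1+\zeta)/p)^\gamma$, and a payment occurs only on heads. Direct integration gives
$$
h(\zeta):=2p^{\beta\gamma}\theta_{\beta,p}=(1+\zeta)^{\beta\gamma-1}\,\mathbb EJ_\gamma\!\left(\frac{1+\zeta}{A_2\Upsilon}\right).
$$
We have $A_2\Upsilon=1+O(\sigma^{2+\beta})$, and $J_\gamma$ is Lipschitz near 1. Expanding its integrand near 1, we obtain
$$
h(\zeta)=J_\gamma(1)(1+\zeta)^{\beta\gamma-1}-\frac{\gamma^\beta}{1+\beta}(-\zeta)_+^{1+\beta}+O(\sigma^{2+\beta}). \tag{24}
$$
The linear term, the quadratic term and the singular term of (24) produce the three exponents in (3).

**The covariate.** Let $X$ be uniform. Divide $[0,1]^d$ into $M^d$ equal cubes with centres $x_Q$, where $M=\lfloor\sigma^{-1/\eta}\rfloor$. Given $X=x$, use the model above with
$$
\zeta(x)=\sigma\sum_Q\vartheta_Q\,\phi_Q(x),\qquad\phi_Q(x)=\left(\tfrac12-M\|x-x_Q\|\right)_+,\qquad\vartheta_Q\in[-1,1].
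$$
Then $|\zeta(x)-\zeta(x')|\le\sigma\min(1,M\|x-x'\|)\le\|x-x'\|^\eta$. All these laws therefore belong to $\mathcal P$ for large $L$.

The rescaled target $\mathcal T=2p^{\beta\gamma}\Theta_{\beta,p}=\int h(\zeta(x))\,dx$ lies in $[c,C]$. If the $\vartheta_Q$ are independent, (24) shows that its standard deviation is
$$
O(\sigma M^{-d/2})=O(\sigma^{1+q/2}). \tag{25}
$$

**Reduction to testing.** Give the statistician the outcomes of the coins and a Poisson number of observations with mean $2n$. This number is at least $n$ with probability tending to one, so a lower bound in this experiment suffices. Given the $\vartheta_Q$, the data in different cubes are now independent.

In one cube, the likelihood ratio of $\vartheta_Q=\vartheta$ with respect to $\vartheta_Q=0$ is
$$
\mathcal L_\vartheta=\prod_i\left\{1+2\vartheta\sigma\phi_Q(X_i)\,\psi(V_{1,i})\,\mathbb 1_{\{\text{tails}\}}\right\}.
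$$
Since $\int\psi=0$, the generating functional of the Poisson process gives
$$
\mathbb E_0[\mathcal L_\vartheta\mathcal L_{\vartheta'}]=e^{\vartheta\vartheta'B},\qquad B=8n\sigma^2t\int\phi_Q^2\,dx\le Cn\sigma^{2+1/\rho+q}. \tag{26}
$$

Suppose that two priors produce laws of the data at total variation distance at most $1/4$. Suppose also that the two prior means of $\mathcal T$ differ by $D$, and that its standard deviations are $o(D)$. An estimator defines a test by choosing the nearer mean. Hence, under one of the priors, its error exceeds $D/4$ with probability at least $3/8-o(1)$. We construct such priors in three cases, which together cover all parameter values. Below, $c'$ is a sufficiently small constant.

*Case 1: $r=r_0$.* Take $\sigma=c'n^{-r_0}$, and compare $\vartheta_Q\equiv0$ with $\vartheta_Q\equiv1$. By (26), the $\chi^2$-divergence is $e^{M^dB}-1\le1/4$. By (24), $D\ge c\sigma$.

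*Case 2: $r=r_2<r_0$.* Here $q>4$. Also $\beta>1$, because $2r_1<r_2\le(1+\beta)r_1$. Take $\sigma=c'n^{-r_2/2}$, and compare $\vartheta_Q\equiv0$ with independent symmetric signs. The $\chi^2$-divergence is
$$
(\cosh B)^{M^d}-1\le\exp\left(Cn^2\sigma^{4+2/\rho+q}\right)-1\le\frac14 .
$$
The second derivative of $(1+\zeta)^{\beta\gamma-1}$ at zero is positive, and the singular term in (24) is $o(\sigma^2)$. Thus $D\ge c\sigma^2$, and (25) is $o(D)$.

*Case 3: $r=(1+\beta)r_1<r_0$.* Here $q>2\beta$. Take $\sigma=c'n^{-r_1}$, so that $B\le1$, and put $m=\lceil\ln n\rceil$. Let $\mathcal E_m$ be the uniform distance on $[-1,1]$ from $\varphi(\vartheta)=(-\vartheta)_+^{1+\beta}$ to the polynomials of degree at most $m$.

We first bound $\mathcal E_m$ from below. Put $u=\lceil\beta\rceil+2$ and $y=m^{-2u}/4$. The $u$th difference of $\varphi$ at the nodes $-y,0,y,\dots,(u-1)y$ has absolute value $y^{1+\beta}$. A best approximating polynomial is bounded by 2. Markov's inequality states that $\|\pi'\|_\infty\le m^2\|\pi\|_\infty$ on $[-1,1]$ for polynomials $\pi$ of degree at most $m$. The $u$th difference of the approximating polynomial is therefore at most $2m^{2u}y^u\le y^{1+\beta}/2$ in absolute value. Hence $2^u\mathcal E_m\ge y^{1+\beta}/2$, and so $\mathcal E_m\ge(\ln n)^{-K}$.

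By the Hahn–Banach and Riesz theorems, there is a signed measure on $[-1,1]$ of total variation norm one that annihilates these polynomials and integrates $\varphi$ to $\mathcal E_m$. Twice its positive and negative parts are probability measures $\pi_0$ and $\pi_1$. They have the same moments up to order $m$, and $\int\varphi\,d(\pi_0-\pi_1)=2\mathcal E_m$.

Draw the $\vartheta_Q$ independently from $\pi_0$, or independently from $\pi_1$. By (26),
$$
\mathbb E_0\left(\int\mathcal L_\vartheta\,d(\pi_0-\pi_1)\right)^2=\sum_{l>m}\frac{B^l}{l!}\left(\int\vartheta^l\,d(\pi_0-\pi_1)\right)^2\le\frac4{m!}.
$$
The total variation distance between the two laws of the data is thus at most $M^d(m!)^{-1/2}$. This tends to zero, because $M^d=O(n)$.

In (24), expand $(1+\zeta)^{\beta\gamma-1}$ to the fixed order $\lceil2+\beta\rceil$. The polynomial part has the same mean under both priors, so
$$
D\ge c\,\mathcal E_m\sigma^{1+\beta}-C\sigma^{2+\beta}\ge(\ln n)^{-K}n^{-(1+\beta)r_1}
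$$
after enlarging $K$. Since $q>2\beta$, (25) is $o(D)$. This proves the lower bound for $\Theta_{\beta,p}$.

For $\theta_{\beta,p}(x_0)$, take $\sigma=c'n^{-r_1}$ and compare $\zeta\equiv0$ with $\zeta(x)=\sigma(\frac12-M\|x-x_0\|)_+$. The $\chi^2$-divergence is $e^B-1\le1/4$. By (24), the two values of $h(\zeta(x_0))$ differ by at least $c\sigma$. ∎

## References

[1] Acharya, V.V., Pedersen, L.H., Philippon, T., Richardson, M. (2017). Measuring systemic risk. *Review of Financial Studies* **30** 2–47.

[2] Bickel, P.J., Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* **50** 381–393.

[3] Birgé, L., Massart, P. (1995). Estimation of integral functionals of a density. *Annals of Statistics* **23** 11–29.

[4] Bladt, M., Glargaard, L., Henningsen, T. (2025). Conditional extreme value estimation for dependent time series. arXiv:2503.22366.

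[5] Cai, J.J., Einmahl, J.H.J., de Haan, L., Zhou, C. (2015). Estimation of the marginal expected shortfall: the mean when a related variable is extreme. *Journal of the Royal Statistical Society B* **77** 417–442.

[6] Cai, T.T., Low, M.G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* **39** 1012–1041.

[7] Das, B., Fasen-Hartmann, V. (2018). Risk contagion under regular variation and asymptotic tail independence. *Journal of Multivariate Analysis* **165** 194–215.

[8] Drees, H. (2023). Statistical inference on a changing extreme value dependence structure. *Annals of Statistics* **51** 1824–1849.

[9] Drees, H., Huang, X. (1998). Best attainable rates of convergence for estimators of the stable tail dependence function. *Journal of Multivariate Analysis* **64** 25–47.

[10] Einmahl, J.H.J., de Haan, L., Zhou, C. (2016). Statistics of heteroscedastic extremes. *Journal of the Royal Statistical Society B* **78** 31–51.

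[11] Giles, M.B. (2008). Multilevel Monte Carlo path simulation. *Operations Research* **56** 607–617.

[12] Goegebeur, Y., Guillou, A., Ho, N.K.L., Qin, J. (2021). Conditional marginal expected shortfall. *Extremes* **24** 797–847.

[13] Goegebeur, Y., Guillou, A., Ho, N.K.L., Qin, J. (2023). Nonparametric estimation of conditional marginal excess moments. *Journal of Multivariate Analysis* **193** 105121.

[14] de Haan, L., Zhou, C. (2021). Trends in extreme value indices. *Journal of the American Statistical Association* **116** 1265–1279.

[15] Hall, P., Welsh, A.H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Annals of Statistics* **12** 1079–1084.

[16] Kerkyacharian, G., Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Annals of Statistics* **24** 485–507.

[17] Lepski, O., Nemirovski, A., Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* **113** 221–253.

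[18] Nemirovski, A. (2000). Topics in non-parametric statistics. In *Lectures on Probability Theory and Statistics*, Lecture Notes in Mathematics **1738**. Springer.

[19] Padoan, S.A., Rizzelli, S., Schiavone, M. (2023). Marginal expected shortfall inference under multivariate regular variation. arXiv:2304.07578.

[20] Robins, J., Li, L., Tchetgen, E., van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2** 335–421.

[21] Yoshida, T. (2023). Asymptotic theory for extreme value generalized additive models. arXiv:2303.02402.

[22] Zhang, X., Blanchet, J., Marzouk, Y., Nguyen, V.A., Wang, S. (2023). Wasserstein-based minimax estimation of dependence in multivariate regularly varying extremes. arXiv:2312.09862.
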